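# Personalized Semi-Supervised Federated Learning with a Nearly Optimal Number of Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Semi-supervised federated learning (FL) trains on pseudo labels because edge devices hold few true ones. Its nonconvex convergence theory concerns a surrogate objective and does not say how many true labels are needed. We determine this number up to logarithmic factors, without any cluster, margin or realizability assumption. For smooth nonconvex losses with gradients bounded by $G$, and for arbitrarily heterogeneous devices, we give a polynomial-time algorithm that finds an $\epsilon$-stationary point of the true population risk from $\tilde O(G^2/\epsilon^2)$ labels across the network, provided each device holds logarithmically many. This count is independent of the model dimension, the smoothness constant and the initial optimality gap. The best dimension-free bound known to us requires order $\epsilon^{-3}$ labeled samples. Our algorithm uses about that many samples, but almost all of them are unlabeled. Each personalized model obeys the same guarantee in terms of its own device's labels, with no error floor. The main tool is a cascade of labeled folds in which each fold corrects the overfitting of the preceding one.

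**Index Terms**—Federated learning, semi-supervised learning, personalization, nonconvex optimization, label complexity, adaptive data analysis.

## I. Introduction

Edge devices collect inputs much faster than anyone can annotate them, and their data distributions differ. Wang, Xu, Yuan and Quek [1] address both difficulties with FedCPSL. Their algorithm optimizes pseudo labels together with a global model, and each device mixes the output of that model with the output of a localized one. They prove that the global model approaches a stationary point of the pseudo-labeled objective. For the localized models, their bound contains a term that does not vanish.

These results do not measure the resource that motivates the problem. A stationary point of the pseudo-labeled objective need not be stationary for the true risk, and the number of labels does not appear in the bounds. We therefore ask:

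*When unlabeled data are plentiful, how many labels are needed to reach an $\epsilon$-stationary point of the true risk?*

Estimating the gradient at one fixed point takes order $G^2/\epsilon^2$ labels. Training needs gradients at many points, each chosen using earlier estimates, so reused labels are eventually overfitted. Known general methods avoid this by drawing fresh labels or by paying for the dimension $d$. We show that an entire training run, however long, needs only polylogarithmically more labels than a single gradient estimate. Table I gives the comparison.

**Table I.** Samples needed for an $\epsilon$-stationary point, up to logarithmic factors. Here $L$ is the smoothness constant and $\Delta$ bounds the initial gap.

| Method | Labeled | Unlabeled |
|---|---|---|
| SGD [4] | $L\Delta G^2/\epsilon^4$ | none |
| SPIDER [5] | $L\Delta G/\epsilon^3+G^2/\epsilon^2$ | none |
| Uniform convergence [9] | $dG^2/\epsilon^2$ | none |
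| **This paper** | $G^2/\epsilon^2$ | $(L\Delta G+G^3)/\epsilon^3$ |
| Lower bound | $G^2/\epsilon^2$ | unlimited |

### A. Related works

FedCPSL builds on joint optimization of pseudo labels [2] and on model interpolation [3]. Statistical benefits of unlabeled data are usually proved under structure, such as a cluster assumption [10] or a planted network [11]. Göpfert et al. [12] discuss when minimax rates can improve. The closest result in spirit is that of Ghai and Singh [13], who use unlabeled data to obtain order $\epsilon^{-2}$ labels in agnostic boosting. Their bound depends on the complexity of a fixed base class, whereas the gradients considered here belong to no class of bounded complexity.

In supervised nonconvex optimization, variance reduction improves the sample bound from $\epsilon^{-4}$ to $\epsilon^{-3}$ [5], [6]. The latter is the optimal stochastic first-order oracle complexity under bounded variance and mean-square smoothness [7]. A dimension-free bound of $\tilde O(\epsilon^{-2})$ is known for convex losses [8].

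Adaptive data analysis studies the reuse of samples [14]. Its standard mechanisms answer $k$ adaptive scalar queries to accuracy $\epsilon$ from $\tilde O(\sqrt k/\epsilon^2)$ samples [15]. Our method makes about $\epsilon^{-2}$ queries, so these mechanisms would again give $\epsilon^{-3}$. That exponent is necessary for mechanisms that must be accurate on both the sample and the population [16]. Livni [17] proves a related lower bound for gradient queries; see Remark 3.

Several ingredients of our proof are borrowed. Updating a predictor along a violated test comes from private multiplicative weights [18] and multicalibration [19]. Telescoping over levels used at geometrically decreasing frequencies follows multilevel Monte Carlo [20]. Lemma 1 uses standard arguments on mutual information [21], [22] and Rényi divergence [23]. Shenfeld and Ligett [24] express adaptive bias as a correlation with a likelihood ratio. The new step is to learn that bias online and subtract it, recursively.

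### B. Contribution

**1) Problem formulation:** We keep the personalized model of [1] and measure stationarity with respect to the true risks. Labeled and unlabeled samples are counted separately.

**2) Algorithm design:** We give a pseudo-labeling rule that can accompany any training procedure. The labels influence training only through a sequence of noisy scalars.

**3) Convergence analysis:** With $n$ labels, the mean squared bias of the pseudo-labeled gradients is $\tilde O(G^2/n)$ over a run of any length (Theorem 1). This gives squared gradient norm $\tilde O(G^2/n)$ for the global model (Theorem 2), and $\tilde O(G^2/n_i)$ for the localized model of a device with $n_i$ labels (Theorem 3). Proposition 1 gives lower bounds that match up to logarithms.

**Synopsis:** Section II states the problem. Section III describes the algorithm, and Section IV gives its guarantees. Section V concludes. Complete proofs are in the appendices.

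## II. Problem formulation

A server coordinates $N$ devices. Device $i$ has a distribution $P_i$ on $\mathcal X\times[C]$, where $C\ge2$. It holds $n_i$ i.i.d. labeled examples and can draw unlabeled inputs from the input marginal of $P_i$. All samples are independent, and no relation among the $P_i$ is assumed.

Fix positive weights $\omega_i$ summing to one, and let
$$
P=\sum_i\omega_iP_i,\qquad n=\min_i\frac{n_i}{\omega_i}.
$$
When $\omega_i$ is proportional to $n_i$, the number $n$ is the total number of labels.

For a loss $\ell(\theta;x,c)$ with $\theta\in\mathbb R^d$, the true risks are
$$
f_i(\theta)=\mathbb E_{P_i}\,\ell(\theta;x,y),\qquad f(\theta)=\sum_i\omega_if_i(\theta).
$$
Our results on the global model allow a general loss. For personalization we take $\ell=-\log h$, where $h(\theta;x,\cdot)$ is a vector of class probabilities. Given $\beta_i\in[0,1]$, the personalized risk is
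$$
F_i(\theta_{i,lc},\theta)=-\mathbb E_{P_i}\log\big(\beta_ih(\theta_{i,lc};x,y)+(1-\beta_i)h(\theta;x,y)\big). \tag{1}
$$
We seek parameters for which $\nabla f(\theta)$ and each $\nabla_{lc}F_i(\theta_{i,lc},\theta)$ are small, where $\nabla_{lc}$ is the gradient in the first argument.

A *pseudo-labeler* $\nu$ assigns a probability vector $\nu(x)=(\nu(x,c))_c$ to each input. The ideal one is $\nu_\star(x,c)=P(y=c\mid x)$. Training on $\nu$ uses the gradients
$$
g(\theta,\nu;x)=\sum_c\nu(x,c)\nabla\ell(\theta;x,c),\qquad g(\theta,\nu)=\mathbb E_x\,g(\theta,\nu;x),
$$
where $x$ follows the marginal of $P$. These can be sampled without labels, and $g(\theta,\nu_\star)=\nabla f(\theta)$.

A *test* is a function $t:\mathcal X\times[C]\to[-1,1]$. We write
$$
\langle p,t\rangle=\mathbb E_x\sum_cp(x,c)\,t(x,c).
$$
All maps are assumed jointly measurable.

**Remark 1.** The surrogate in [1] can remain biased even with infinitely many labels. Take a constant input, $C=2$, $P(y=1)=\pi_1$, and $h_1=h(\theta;x,1)=(1+e^{-\theta})^{-1}$. Use the cost in the experiments of [1] with $\alpha_p=\alpha_r=1$. Stationarity gives $\nu=h$ and
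$$
h_1-\pi_1+\theta h_1(1-h_1)=0.
$$
The true gradient $h_1-\pi_1$ is then nonzero unless $\pi_1=1/2$.

## III. Proposed algorithm

### A. Algorithm design

Without assumptions, $\nu_\star$ cannot be learned. It suffices, however, for $\nu$ to agree with $\nu_\star$ on the gradients that training uses. We divide training into $k$ epochs and update $\nu$ after each one, using three ideas.

- **Random probes.** Let $J(x,c)\in\mathbb R^d$ be a field with $\|J\|\le G$, such as $\nabla\ell(\theta;x,c)$. For $u\sim\mathcal N(0,I_d)$, define the test
$$
t(x,c)=\frac{\|J(x,c)\|}{G}\operatorname{sign}\big(u^\top J(x,c)\big). \tag{2}
$$
The mean square of the scalar $\langle\nu_\star-\nu,t\rangle$ controls the full gradient bias, with no dependence on $d$.

- **Multiplicative updates.** Suppose that $\Gamma_s=\langle\nu_\star-\nu_s,t_s\rangle$ were known in epoch $s$. The update $\nu_{s+1}\propto\nu_se^{\Gamma_st_s}$ would guarantee $\sum_s\Gamma_s^2\le2\log C$. Estimates with root mean square error of order $k^{-1/2}$ are almost as good. Fresh labels provide such estimates at a total cost of $k^2$ labels, and standard reuse at a cost of about $k^{3/2}$.

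- **Cascaded correction.** We reduce this cost to $O(k\log^3k)$. One fold of labels answers every test and is allowed to overfit. Since its answers are noisy, the overfitting acts like a small reweighting of $P$. We learn its effect by online regression against a second fold, which is consulted about half as often. A third fold corrects the second, and so on. The last fold is consulted only twice and needs no correction.

### B. Algorithm implementation and explanation

A *fold* is a finite family of independent examples $(x_l,y_l)\sim P^{(l)}$ with deterministic weights $w_l\ge0$ such that $\sum_lw_lP^{(l)}=P$. Its *size* is $1/\max_lw_l$. For fold $j$, put
$$
Y_j(t)=\sum_lw_l\,t(x_l,y_l).
$$
For a set $U$ of unlabeled inputs, $\langle p,t\rangle_U$ denotes $\langle p,t\rangle$ with the expectation replaced by the average over $U$.

Set $\Lambda=e^2\log(2C)$, so that $\Lambda>10$, and $q=1+1/\log(2C)$. For $z\in\mathbb R^C$, define
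$$
H(z)=\max_{\|p\|_1\le2}\big\{2p^\top z-\Lambda\|p\|_q^2\big\}, \tag{3}
$$
and let $\mathsf p(z)$ be the maximizer. This map keeps the corrections bounded and makes the dependence on $C$ logarithmic.

---

**Algorithm 1: Cascaded pseudo-labeling**

**Input:** An integer $K\ge1$, with $k=2^K$ and $\sigma^2=1/(K^2k)$. Independent folds $1,\dots,K$, each of size at least $16\sigma^{-2}$. An independent set $U$ of $\lceil16\sigma^{-3}\rceil$ i.i.d. inputs from $P$.

**Initialize** $\nu_1\equiv1/C$ and $z_2=\dots=z_K\equiv0$. At all times, $p_j(x)=\mathsf p(z_j(x))$.

**For** $s=1,\dots,k$:

1. Publish $\nu_s$ and receive a test $t_s$ from the learner.
2. *(Level 1.)* Release
$$
a_s=Y_1(t_s)+\Big\langle\sum_{j=2}^Kp_j-\nu_s,\ t_s\Big\rangle_U+\mathcal N(0,\sigma^2).
$$
Set $\nu_{s+1}(x,c)\propto\nu_s(x,c)\exp(a_st_s(x,c))$, normalized over $c$.
3. *(Levels $j\ge2$.)* For each $j\in\{2,\dots,K\}$ such that $2^{j-1}$ divides $s$, draw $t$ uniformly from the last $2^{j-1}$ tests. Release
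$$
a=Y_j(t)-Y_{j-1}(t)-\langle p_j,t\rangle_U+\mathcal N(0,\sigma^2),
$$
and set $z_j\leftarrow z_j+at$.

---

All noises and draws in Algorithm 1 are independent. A learner is *admissible* if its tests depend only on earlier releases, earlier draws in step 3, and side information independent of the data and randomness of Algorithm 1. The side information may include other samples, private randomness, and even $P$ itself.

To form the folds across the network, choose $K$ with
$$
n\ge64K^32^K,\qquad n_i\ge2K\ \text{ for all }i. \tag{4}
$$
Device $i$ places $\lfloor n_i/(2K)\rfloor$ examples in each fold and divides its weight $\omega_i$ equally among them. Each weight is at most $4K/n\le\sigma^2/16$, as required. At least half of every device's labels remain unused.

To form $U$, the server samples device indices independently from $\omega$, and each sampled index contributes a fresh input. All examples stay on their devices. Each release needs one scalar from each device.

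The training step below uses the recursive momentum estimator of [6].

---

**Algorithm 2: Training and personalization**

**Input:** $\theta^0$, an integer $K$ satisfying (4), and the constants $G,L,\Delta$ of Section IV. Set
$$
Q=\lceil L\Delta/G^2\rceil,\quad R=kQ,\quad \eta=\frac1{2L},\quad b=\lceil3\sqrt k\rceil,\quad \gamma=\frac3b.
$$
Start Algorithm 1. Each epoch consists of $Q$ rounds, and $\nu^r$ denotes the pseudo-labeler in force in round $r$.

**For** $r=0,\dots,R-1$:

1. Sample $b$ device indices independently from $\omega$, and draw a fresh input for each. Let $\hat g^r(\theta,\nu)$ be the average of $g(\theta,\nu;x)$ over these inputs.
2. Set $v^0=\hat g^0(\theta^0,\nu^0)$ if $r=0$, and otherwise
$$
v^r=\hat g^r(\theta^r,\nu^r)+(1-\gamma)\big(v^{r-1}-\hat g^r(\theta^{r-1},\nu^{r-1})\big).
$$
3. Set $\theta^{r+1}=\theta^r-\eta v^r$.
4. If an epoch ends, draw one of its rounds $r'$ uniformly. Submit the probe (2) of $\nabla\ell(\theta^{r'};\cdot,\cdot)$, with a fresh $u$.

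**Output** $\hat\theta=\theta^\tau$, with $\tau$ uniform on $\{0,\dots,R-1\}$.

**Personalization:** Device $i$ chooses $K_i\ge1$ with $n_i\ge64K_i^32^{K_i}$ and sets $k_i=2^{K_i}$. Starting from $\theta^0$, it runs the same procedure locally on $F_i(\cdot,\hat\theta)$. It uses its remaining labels, fresh inputs, and $L_F=L+G^2/4$ in place of $L$. The result is $\hat\theta_{i,lc}$.

---

Evaluating all probes at one input takes at most $kC$ loss gradients. The whole procedure thus uses polynomially many gradient evaluations and $C$-dimensional convex programs (3). Personalization needs no communication once $\hat\theta$ has been received.

## IV. Convergence analysis

The following assumptions hold with positive constants $G,L,\Delta$.

**Assumption 1 (Bounded gradients).** $\|\nabla\ell(\theta;x,c)\|\le G$ for all $\theta,x,c$.

**Assumption 2 (Smoothness).** $\nabla\ell(\cdot;x,c)$ is $L$-Lipschitz for all $x,c$.

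**Assumption 3 (Initial risk).** $\ell\ge0$, and $f_i(\theta^0)\le\Delta$ for all $i$.

Our first theorem concerns Algorithm 1 alone and does not use these assumptions.

**Theorem 1.** *Let $P$ be any distribution, and run Algorithm 1 with any admissible learner.*

*(a) The pseudo-labelers satisfy*
$$
\sum_{s=1}^k\mathbb E\langle\nu_\star-\nu_s,t_s\rangle^2\le10\Lambda,\qquad
\sum_{s=1}^k\mathbb E\sup_x\|\nu_{s+1}(x)-\nu_s(x)\|_1^2\le38\Lambda. \tag{5}
$$

*(b) Suppose each epoch has $Q$ rounds, for any $Q\ge1$, and let $R=kQ$. In round $r$ the learner adaptively chooses a field $J^r$ with $\|J^r\|\le G$. After each epoch it submits a fresh probe (2) of a uniformly chosen field from that epoch. Then*
$$
\frac1R\sum_{r=0}^{R-1}\mathbb E\Big\|\mathbb E_x\sum_c\big(\nu_\star(x,c)-\nu^r(x,c)\big)J^r(x,c)\Big\|^2\le\frac{16\Lambda G^2}{k}. \tag{6}
$$

*Proof:* The error of $a_s$ telescopes into the errors of the correction levels. We bound each level through a potential whose expected final value is controlled by the stability of two adjacent folds. See Appendix A. ∎

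The bound (6) does not depend on how the fields are generated. It applies to runs with partial participation, local momentum or unequal numbers of local steps, provided they access the folds and $U$ only through Algorithm 1.

**Theorem 2.** *Under Assumptions 1–3 and condition (4), the global model of Algorithm 2 satisfies*
$$
\mathbb E\|\nabla f(\hat\theta)\|^2\le\frac{110\Lambda G^2}{k}. \tag{7}
$$
*It uses at most $(4Q+17K^3)k^{3/2}$ unlabeled inputs.*

*If Assumption 2 is weakened to $L$-smoothness of $f$ alone, (7) holds with $\gamma=1$ and $b=k$, using at most $Qk^2+17K^3k^{3/2}$ unlabeled inputs.*

*Proof:* Inequality (6) controls the bias. The second inequality in (5) shows that the pseudo labels move slowly enough for variance reduction. See Appendix D. ∎

**Corollary 1.** *If $n\ge128$ and every $n_i\ge2\log_2n$, the largest $K$ allowed by (4) gives*
$$
\mathbb E\|\nabla f(\hat\theta)\|^2=O\Big(\frac{G^2\log C\,\log^3n}{n}\Big).
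$$
*For $0<\epsilon\le G$, the guarantee $\mathbb E\|\nabla f(\hat\theta)\|^2\le\epsilon^2$ is attained with*
$$
n=\tilde O\Big(\frac{G^2}{\epsilon^2}\Big)\quad\text{and}\quad\tilde O\Big(\frac{L\Delta G+G^3}{\epsilon^3}\Big)\text{ unlabeled inputs},
$$
*provided each device has at least $2K=O(\log(\Lambda G/\epsilon))$ labels. Here $\tilde O$ hides only logarithmic factors in $C$ and $G/\epsilon$.*

*Proof:* Maximality of $K$ gives $k>n/(128(K+1)^3)$, and $K+1\le\log_2n$. For the second claim, take the smallest $K$ with $2^K\ge110\Lambda G^2/\epsilon^2$. ∎

We next consider the localized models. Part (b) covers simultaneous training, the arrangement used in [1].

**Theorem 3.** *Suppose Assumptions 1–3 hold for $\ell=-\log h$, and choose $K$ and $K_i$ as in Algorithm 2. Let $\beta_i\in[0,1]$ be arbitrary.*

*(a) Algorithm 2 satisfies, for every device $i$,*
$$
\mathbb E\|\nabla_{lc}F_i(\hat\theta_{i,lc},\hat\theta)\|^2\le\frac{110\Lambda G^2}{k_i}.
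$$
*Personalization uses $O\big((K_i^3+L\Delta/G^2)k_i^{3/2}\big)$ unlabeled inputs on device $i$.*

*(b) Alternatively, train all models simultaneously from $\theta^0$, each with its own copy of Algorithm 1. In every round $r$, device $i$ takes one step on $F_i(\cdot,\theta^r)$. Let $\bar k=\max\{k,k_1,\dots,k_N\}$. Use $\gamma=1$, $b=\bar k$, local step size $\eta_c=1/(2L_F)$ and global step size $\eta=\eta_c/\bar k$. Let $R\ge\bar k^2L_F\Delta/G^2$ be a multiple of $\bar k$, and let each copy divide the $R$ rounds into equal epochs. Then, for a uniform round $\tau$,*
$$
\mathbb E\|\nabla f(\theta^\tau)\|^2\le\frac{33\Lambda G^2}{k},\qquad
\mathbb E\|\nabla_{lc}F_i(\theta^\tau_{i,lc},\theta^\tau)\|^2\le\frac{33\Lambda G^2}{k_i}.
$$

*Proof:* Output interpolation preserves bounded gradients and smoothness, so the analysis of Theorem 2 applies. See Appendix E. ∎

With the largest allowed $K_i$, both localized bounds are $O(G^2\log C\,\log^3n_i/n_i)$. They tend to zero for every fixed $\beta_i$, unlike the bound in [1, Theorem 2].

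A standard reduction to mean estimation shows that only the logarithms can be improved in general.

**Proposition 1.** *Let $\omega_i$ be proportional to $n_i$. For each $G>0$ there is a one-dimensional model satisfying Assumptions 1–3, with $L=G^2/4$ and $\Delta=\log2$, such that every estimator has*
$$
\sup_{P_1,\dots,P_N}\mathbb E|\nabla f(\hat\theta)|^2\ge\frac{G^2}{6(n+2)},
$$
*even if it knows the input marginals. When $\beta_i=1$, the same holds for $\nabla_{lc}F_i$ with $n_i$ in place of $n$.*

*Proof:* Take a constant input, $C=2$, $\theta^0=0$ and $h_1(\theta)=(1+e^{-G\theta})^{-1}$. If every device has $P_i(y=1)=\pi_1$, then $\nabla f(\theta)=G(h_1(\theta)-\pi_1)$. Under the uniform prior on $\pi_1$, the Bayes squared error from $n$ labels is $1/(6(n+2))$. For the localized model, vary only $P_i$. ∎

**Remark 2 (Finite local datasets).** Let $P_i$ be the empirical distribution of the data on device $i$, including the labels that were never observed. Suppose the labeled examples are independent uniform draws from that dataset. Unlabeled draws can then be generated by resampling the stored inputs. Theorems 2 and 3 therefore give stationarity for the fully labeled training losses, with no additional data and no dependence on the dataset sizes.

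**Remark 3 (Why unlabeled data matter).** Livni [17] considers a 1-Lipschitz loss and an arbitrary analyst making $R$ adaptive gradient queries. He proves that $\Omega(\sqrt R/\epsilon^2)$ samples are needed to answer all but a small constant fraction of them to accuracy $\epsilon$, with a sufficiently high constant probability. By (6) and Markov's inequality, pseudo-labeled gradients on fresh unlabeled batches meet this requirement with $\tilde O(\epsilon^{-2})$ labels, for arbitrarily large $R$. The part of the cost that grows with $R$ is paid entirely in unlabeled samples.

**Remark 4 (Nonsmooth models).** Suppose the losses are only $G$-Lipschitz. Averaging them over a ball of radius $\delta$ gives $O(G\sqrt d/\delta)$-smooth losses. The gradient of the averaged risk lies in the Goldstein $\delta$-subdifferential of $f$ [26]. Applying Corollary 1 to the averaged losses gives a $(\delta,\epsilon)$-Goldstein stationary point, in expectation, with $n=\tilde O(G^2/\epsilon^2)$ for every $\delta$ and $d$. The supervised method of [27] uses order $\delta^{-1}\epsilon^{-3}$ samples.

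## V. Conclusion

With enough unlabeled data, finding a stationary point of a nonconvex risk takes about as many labels as estimating one mean. This holds for the global and localized models under arbitrary heterogeneity, and the label count does not grow with the length of training.

The guarantees concern stationarity, not classification accuracy, and they assume bounded gradients. We have not optimized constants or run experiments. Each release involves all devices, and evaluating a pseudo label requires the stored probes. Our lower bound concerns labels only. The unlabeled count matches the $\epsilon^{-3}$ order of the best supervised methods, but we do not prove it optimal.

## Appendix A: Proof of Theorem 1

Level $j$ makes exactly $\kappa_j=k/2^{j-1}$ releases. The *transcript* $\Pi$ consists of the learner's side information, the draws in step 3 and all releases. Every test, every $\nu_s$ and every $z_j$ is a function of $\Pi$.

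For $j\ge2$, let $p_{j,s}$ be the value of $p_j$ during step 2 of epoch $s$. Define
$$
D_j=Y_j-Y_{j-1},\qquad e_{j,s}=D_j(t_s)-\langle p_{j,s},t_s\rangle.
$$
We use two lemmas, proved in Appendices B and C.

**Lemma 1.**

*(i) Let $Z$ be one example of fold $j$. Let $\rho$ be the density of the law of $(Z,\Pi)$ with respect to the product of its marginals, and write $\mathbb E_\otimes$ for expectation under that product. Then*
$$
\mathbb E_\otimes(\rho-1)^2\le\frac{\kappa_j\sigma^2}{16},\qquad
\mathbb E_\otimes\big[\rho^2\mathbf 1\{\rho>2\}\big]\le4\sigma^4.
$$

*(ii) Let a test $t$ and a function $p$ be determined by $\Pi$, with $\sup_x\|p(x)\|_1\le B$ for a constant $B$. Then*
$$
\mathbb E\big(\langle p,t\rangle_U-\langle p,t\rangle\big)^2\le B^2\sigma^2,\qquad
\mathbb E\big(Y_K(t)-\langle\nu_\star,t\rangle\big)^2\le\sigma^2.
$$

**Lemma 2.** *For $2\le j\le K$, we have $\sum_{s=1}^k\mathbb Ee_{j,s}^2\le5\Lambda k\sigma^2$.*

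**Part (a).** Let $\Gamma_s=\langle\nu_\star-\nu_s,t_s\rangle$. Let $\zeta_s$ be the error caused by using $\langle\cdot,\cdot\rangle_U$ in step 2, and let $W_s$ be the noise in that step. Since $\sum_{j\ge2}D_j=Y_K-Y_1$,
$$
a_s-\Gamma_s=\big(Y_K(t_s)-\langle\nu_\star,t_s\rangle\big)-\sum_{j=2}^Ke_{j,s}+\zeta_s+W_s.
$$
Lemma 1(ii) applies to $\zeta_s$ with $B=2K-1$. Minkowski's inequality, the two lemmas and $\sqrt k\,\sigma=1/K$ give
$$
\Big(\sum_s\mathbb E(a_s-\Gamma_s)^2\Big)^{1/2}
\le\frac{1+(K-1)\sqrt{5\Lambda}+(2K-1)+1}{K}
\le\sqrt{5\Lambda}+2\le3\sqrt\Lambda. \tag{8}
$$

Put $V_s=2\,\mathbb E_x\mathrm{KL}(\nu_\star(x)\,\|\,\nu_s(x))$. Then $V_s\ge0$ and $V_1\le2\log C$. Hoeffding's lemma gives, at every $x$,
$$
\log\sum_c\nu_s(x,c)e^{a_st_s(x,c)}\le a_s\sum_c\nu_s(x,c)t_s(x,c)+\frac{a_s^2}{2}.
$$
Hence
$$
V_{s+1}-V_s\le-2a_s\Gamma_s+a_s^2=-\Gamma_s^2+(a_s-\Gamma_s)^2.
$$
Summing and using (8) yields $\sum_s\mathbb E\Gamma_s^2\le2\log C+9\Lambda\le10\Lambda$.

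Next, consider the probability vector proportional to $\nu_s(x,c)e^{at_s(x,c)}$. Its derivative in $a$ has $\ell_1$ norm equal to the mean absolute deviation of $t_s(x,\cdot)$ under that vector, which is at most one. Thus $\|\nu_{s+1}(x)-\nu_s(x)\|_1\le|a_s|$. Finally,
$$
\sum_s\mathbb Ea_s^2\le(3+\sqrt{10})^2\Lambda\le38\Lambda.
$$

**Part (b).** Fix $J$ and $\nu$, and let
$$
\mathbf b=\mathbb E_x\sum_c(\nu_\star(x,c)-\nu(x,c))J(x,c).
$$
The probe (2) satisfies $\mathbb E_u[t(x,c)u]=\sqrt{2/\pi}\,J(x,c)/G$. Therefore $\Gamma(u)=\langle\nu_\star-\nu,t\rangle$ satisfies
$$
\mathbb E_u[\Gamma(u)u]=\sqrt{2/\pi}\;\mathbf b/G.
$$
The coordinates of $u$ are orthonormal random variables, so Bessel's inequality gives
$$
\|\mathbf b\|^2\le\frac\pi2G^2\,\mathbb E_u\Gamma(u)^2.
$$
Apply this conditionally on the history up to the choice of the probe, and average over the uniformly chosen round. By part (a), the left side of (6) is at most
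$$
\frac{\pi G^2}{2k}\sum_s\mathbb E\Gamma_s^2\le\frac{5\pi\Lambda G^2}{k}\le\frac{16\Lambda G^2}{k}.\qquad∎
$$

## Appendix B: Proof of Lemma 1

**Changing one example.** Fix the side information, the draws in step 3, and all data except one example $Z$. Given the earlier releases, the next release is Gaussian with variance $\sigma^2$.

Suppose that changing $Z$ moves the mean of the $m$th release by at most a constant $\delta_m$, and put $\mu^2=\sum_m\delta_m^2/\sigma^2$. Let $\varphi$ and $\varphi'$ be the joint densities of the releases for two values of $Z$. Integrating the Gaussian factors from the last to the first gives, for $\lambda\ge1$,
$$
\int\varphi^\lambda(\varphi')^{1-\lambda}\le e^{\lambda(\lambda-1)\mu^2/2},\qquad
\mathrm{KL}(\varphi\,\|\,\varphi')\le\frac{\mu^2}{2}. \tag{9}
$$
Both left sides are jointly convex in $(\varphi,\varphi')$. The bounds therefore survive averaging over the other data and over the second value of $Z$. Integrating also over the side information and the draws, we obtain
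$$
\mathbb E_\otimes\rho^\lambda\le e^{\lambda(\lambda-1)\mu^2/2}. \tag{10}
$$

**Part (i).** Fold $j$ enters only the releases of level $j$ and, if $j<K$, level $j+1$. There are at most $2\kappa_j$ of these. Changing an example moves each mean by at most $2w_l\le\sigma^2/8$. Hence
$$
\mu^2\le\frac{\kappa_j\sigma^2}{32}\le\frac1{32K^2}.
$$
Taking $\lambda=2$ in (10) gives
$$
\mathbb E_\otimes(\rho-1)^2\le e^{\mu^2}-1\le2\mu^2\le\kappa_j\sigma^2/16.
$$
Taking $\lambda=8K$ gives $\mathbb E_\otimes\rho^{8K}\le e$. Since $\sigma^2\ge k^{-3}$,
$$
\mathbb E_\otimes\big[\rho^2\mathbf 1\{\rho>2\}\big]\le e\,2^{2-8K}\le e\,k^{-6}\le4\sigma^4.
$$

**Part (ii).** Let $S=(Z_l)_l$ be either fold $K$ or the set $U$ with equal weights, and let $M$ be its size. Let $\mu_l$ be the parameter above for $Z_l$. The chain rule, independence of the examples, and (9) give
$$
I(S;\Pi)\le\sum_lI(Z_l;\Pi\mid Z_{-l})\le\frac12\sum_l\mu_l^2. \tag{11}
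$$

For a fixed function $\phi$ with $|\phi|\le B$, the error $\zeta=\sum_lw_l\phi(Z_l)-\mathbb E_P\phi$ is centered and sub-Gaussian with variance proxy $B^2/M$. Thus $\mathbb E\exp(M\zeta^2/(4B^2))\le\sqrt2$. If $\phi$ is instead determined by $\Pi$, this estimate holds under the product of the laws of $S$ and $\Pi$. The Donsker–Varadhan inequality then gives
$$
\mathbb E\zeta^2\le\frac{4B^2}{M}\big(I(S;\Pi)+1\big). \tag{12}
$$

For $S=U$, there are at most $2k$ releases, and one input moves each mean by at most $4K/M$. By (11) and $kK^2=\sigma^{-2}$,
$$
I(U;\Pi)\le\frac{16}{M\sigma^4}.
$$
Since $M\ge16\sigma^{-3}$, the right side of (12) is at most $B^2(\sigma^2+\sigma^3)/4\le B^2\sigma^2$.

Fold $K$ enters only two releases, so $\mu_l^2\le8w_l^2/\sigma^2$. Since $\sum_lw_l^2\le\sigma^2/16$, inequality (11) gives $I(S;\Pi)\le1/4$. Now (12), with $B=1$ and $M\ge16\sigma^{-2}$, proves the last claim. ∎

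## Appendix C: Proof of Lemma 2

For $1<q\le2$, the function $\frac12\|p\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ [25]. Our choice of $q$ gives $\|p\|_1\le e\|p\|_q$. Thus $\Lambda\|p\|_q^2$ is $2$-strongly convex with respect to $\|\cdot\|_1$, and every feasible $p$ in (3) satisfies
$$
2p^\top z-\Lambda\|p\|_q^2\le H(z)-\|p-\mathsf p(z)\|_1^2.
$$
Adding $2p^\top z'$ and maximizing over $p$ gives
$$
H(z+z')\le H(z)+2\,\mathsf p(z)^\top z'+\|z'\|_\infty^2. \tag{13}
$$
Also $H\ge0$ and $H(0)=0$.

**Growth of the potential.** Define
$$
\Phi(z)=2D_j(z)-\mathbb E_xH(z(x)),
$$
so that $\Phi(0)=0$. Consider an update of level $j$ with test $t$ and release $a$, and put $\bar e=D_j(t)-\langle p_j,t\rangle$. By (13),
$$
\Phi(z_j+at)-\Phi(z_j)\ge2a\bar e-a^2=\bar e^{\,2}-(a-\bar e)^2.
$$
The difference $a-\bar e$ is the sum of fresh noise and an error from $U$. Lemma 1(ii) with $B=2$ gives $\mathbb E(a-\bar e)^2\le5\sigma^2$.

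The function $p_j$ is unchanged throughout the block of $2^{j-1}$ epochs that ends with this update. The test is drawn uniformly from that block, independently of the data and the history. The conditional mean of $\bar e^{\,2}$ is therefore the average of $e_{j,s}^2$ over the block. Writing $z$ for the final value of $z_j$ and summing over the $\kappa_j$ updates, we get
$$
2^{-(j-1)}\sum_{s=1}^k\mathbb Ee_{j,s}^2\le\mathbb E\Phi(z)+5\kappa_j\sigma^2. \tag{14}
$$

**Final value of the potential.** Write $\Phi(z)=A_++A_-$, where
$$
A_+=2\big(Y_j(z)-\langle\nu_\star,z\rangle\big)-\tfrac12\mathbb E_xH(z(x)),
$$
$$
A_-=-2\big(Y_{j-1}(z)-\langle\nu_\star,z\rangle\big)-\tfrac12\mathbb E_xH(z(x)).
$$
Let $l$ range over the relevant fold, and let $\rho_l$ be the density from Lemma 1(i). Because $z$ is a function of $\Pi$ and $\sum_lw_lP^{(l)}=P$,
$$
\mathbb EA_\pm=\sum_lw_l\,\mathbb E_\otimes\Big[\pm2(\rho_l-1)z(x_l,y_l)-\tfrac12H(z(x_l))\Big]. \tag{15}
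$$

If $\rho_l\le2$, the vector with entry $\pm2(\rho_l-1)$ at $y_l$ and zeros elsewhere is feasible in (3). Hence
$$
H(z(x_l))\ge\pm4(\rho_l-1)z(x_l,y_l)-4\Lambda(\rho_l-1)^2,
$$
and the integrand in (15) is at most $2\Lambda(\rho_l-1)^2$.

If $\rho_l>2$, the integrand is at most $2\rho_l\sup|z|$. Each release of level $j$ has magnitude at most $4$ plus that of its noise. Consequently $(\mathbb E\sup|z|^2)^{1/2}\le5\kappa_j$, and the same bound holds under the product law.

Lemma 1(i), Cauchy–Schwarz and $\kappa_{j-1}=2\kappa_j$ now give
$$
\mathbb EA_\pm\le2\Lambda\cdot\frac{\kappa_j\sigma^2}{8}+2\cdot2\sigma^2\cdot5\kappa_j
=\Big(\frac\Lambda4+20\Big)\kappa_j\sigma^2.
$$
Substituting into (14), and using $2^{j-1}\kappa_j=k$ and $\Lambda>10$, we conclude that
$$
\sum_s\mathbb Ee_{j,s}^2\le\Big(\frac\Lambda2+45\Big)k\sigma^2\le5\Lambda k\sigma^2.\qquad∎
$$

## Appendix D: Proof of Theorem 2

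The training batches and the probe randomness are independent of the data and randomness of Algorithm 1. Algorithm 2 is therefore an admissible learner. Define
$$
\mathbf b^r=g(\theta^r,\nu^r)-\nabla f(\theta^r),\qquad \xi^r=v^r-g(\theta^r,\nu^r).
$$
Theorem 1(b) gives $\sum_r\mathbb E\|\mathbf b^r\|^2\le16\Lambda G^2R/k$.

For any $\eta\le1/(2L)$, smoothness of $f$ implies
$$
\|\nabla f(\theta^r)\|^2+\tfrac12\|v^r\|^2
\le\frac2\eta\big(f(\theta^r)-f(\theta^{r+1})\big)+2\|\xi^r\|^2+2\|\mathbf b^r\|^2. \tag{16}
$$

For $r\ge1$, put $\delta_r=\sup_x\|\nu^r(x)-\nu^{r-1}(x)\|_1$. This vanishes within an epoch, so (5) gives $\sum_r\mathbb E\delta_r^2\le38\Lambda$.

Conditionally on the past, $\xi^r-(1-\gamma)\xi^{r-1}$ is the centered average of $b$ independent copies of
$$
\gamma\,g(\theta^r,\nu^r;x)+(1-\gamma)\big(g(\theta^r,\nu^r;x)-g(\theta^{r-1},\nu^{r-1};x)\big).
$$
With $\eta=1/(2L)$, this vector has norm at most $\gamma G+\frac12\|v^{r-1}\|+G\delta_r$. Therefore
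$$
\mathbb E\|\xi^r\|^2\le(1-\gamma)\mathbb E\|\xi^{r-1}\|^2
+\frac3b\Big(\gamma^2G^2+\frac14\mathbb E\|v^{r-1}\|^2+G^2\mathbb E\delta_r^2\Big).
$$
We have $\mathbb E\|\xi^0\|^2\le G^2/b$, $\gamma=3/b$ and $\gamma^2\le1/k$. Summing and dividing by $\gamma$ gives
$$
\sum_r\mathbb E\|\xi^r\|^2\le\frac{G^2}{3}+\frac{RG^2}{k}+\frac14\sum_r\mathbb E\|v^r\|^2+38\Lambda G^2.
$$

Sum (16) and substitute this bound. The terms in $\|v^r\|^2$ are finite and cancel, leaving
$$
\frac1R\sum_r\mathbb E\|\nabla f(\theta^r)\|^2
\le\frac{4L\Delta}{R}+\frac{(2/3+76\Lambda)G^2}{R}+\frac{(2+32\Lambda)G^2}{k}.
$$
Since $R\ge k$ and $L\Delta/R\le G^2/k$, this proves (7). The number of unlabeled inputs is
$$
Rb+\lceil16K^3k^{3/2}\rceil\le(4Q+17K^3)k^{3/2}.
$$

If $\gamma=1$ and $b=k$, then $\mathbb E\|\xi^r\|^2\le G^2/k$ directly. Inequality (16), which needs only smoothness of $f$, gives the bound $(6+32\Lambda)G^2/k$. The training batches then contain $Qk^2$ inputs. ∎

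## Appendix E: Proof of Theorem 3

If $\beta_i=0$, the localized gradient vanishes. Assume $\beta_i>0$, and fix the global model $\theta$, an input $x$ and a class $c$. The loss in (1) equals $\phi(\ell(\theta_{i,lc};x,c))$, where
$$
\phi(u)=-\log\big(\beta_ie^{-u}+(1-\beta_i)h(\theta;x,c)\big).
$$
We have $0\le\phi'\le1$ and $|\phi''|=\phi'(1-\phi')\le1/4$. The localized loss thus has gradients bounded by $G$ and is $L_F$-smooth. By symmetry, $F_i$ is also $G$-Lipschitz in the global parameter.

**Part (a).** Since $\phi$ is nondecreasing and 1-Lipschitz, and $\ell\ge0$,
$$
F_i(\theta^0,\hat\theta)-\inf F_i(\cdot,\hat\theta)\le f_i(\theta^0)\le\Delta.
$$
The unused labels of device $i$ are independent of $\hat\theta$. There are at least $n_i/2$ of them, enough for $K_i$ folds of size $16K_i^2k_i$. Conditionally on $\hat\theta$, Appendix D applies with $P_i$, $K_i$ and $L_F$. It gives both the error bound and the sample count.

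**Part (b).** For each copy of Algorithm 1, the data and randomness of all other copies are independent side information. Theorem 1(b) therefore applies to every copy. For device $i$, its fields are the localized loss gradients at $(\theta^r_{i,lc},\theta^r)$.

For the global model, sum (16) and use $\mathbb E\|\xi^r\|^2\le G^2/\bar k$:
$$
\mathbb E\|\nabla f(\theta^\tau)\|^2
\le\frac{2\Delta}{\eta R}+\frac{2G^2}{\bar k}+\frac{32\Lambda G^2}{k}
\le\frac{33\Lambda G^2}{k}.
$$

For device $i$, apply (16) to $F_i(\cdot,\theta^r)$ with step size $\eta_c$. Since $\gamma=1$, the global direction satisfies $\|v^r\|\le G$. The move from $\theta^r$ to $\theta^{r+1}$ therefore raises $F_i$ by at most $\eta G^2$. Moreover, $F_i\ge0$ and $F_i(\theta^0,\theta^0)=f_i(\theta^0)\le\Delta$. Telescoping gives
$$
\mathbb E\|\nabla_{lc}F_i(\theta^\tau_{i,lc},\theta^\tau)\|^2
\le\frac{2\Delta}{\eta_cR}+\frac{2\eta G^2}{\eta_c}+\frac{2G^2}{\bar k}+\frac{32\Lambda G^2}{k_i}
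\le\frac{33\Lambda G^2}{k_i}.\qquad∎
$$
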